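\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{The}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}
\newcommand{\lst}{\le_{\textup{st}}}
\newcommand{\gst}{\ge_{\textup{st}}}

\begin{document}

\title{A short proof of the stochastic comparison of relevation and
replacement policies for NBU and NWU units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under relevation, a failed unit is exchanged for a used unit of the same
age. Belzunce, Mart\'inez-Riquelme, Mercader and Ruiz showed that, for
independent continuous lifetimes that are all new better [worse] than used,
this policy has a stochastically smaller [larger] vector of failure times
than replacement by new units. We prove their theorem by changing one time
between failures at a time. A single conditioning reduces each change to
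the definition of the ageing property. The proof uses no multivariate
comparison theorem, no dependence property and no quantile construction,
and it applies to positive lifetimes whether or not they are continuous.
\end{abstract}

\section{Introduction}

Relevation, a notion due to Krakowski (1973) and developed in reliability
by Baxter (1982), describes maintenance with used spares. If the unit in
service fails at time $s$, its successor is a working unit that is already
$s$ years old. When the successor has survival function $\overline F$, it
lasts more than $x$ further years with probability
$\overline F(s+x)/\overline F(s)$, whereas a new unit would do so with
probability $\overline F(x)$. The unit is new better [worse] than used, or
NBU [NWU], if the first probability is always at most [at least] the second.

Policies with new and used units have often been compared under such
conditions. For identically distributed units, relevation is minimal
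repair, and its comparison with renewal is classical; see Block, Langberg
and Savits (1990). Kijima (1989), Shaked and Szekli (1995) and Last and
Szekli (1998) compare more general repair and replacement schemes, the
last two by point process and coupling methods.

Belzunce, Mart\'inez-Riquelme, Mercader and Ruiz (2026), cited below as
BMMR, allow a different distribution for each unit. Their main result,
Theorem 3.2 of that paper, states that if the lifetimes are independent,
continuous and all NBU [NWU], then the first $n$ failure times are smaller
[larger] in the multivariate stochastic order under relevation than under
replacement by new units. Their proof rests on two outside results. One is
a comparison theorem for random vectors, Theorem 6.B.4 of Shaked and
Shanthikumar (2007), of a kind that goes back to Veinott (1965) and Kamae,
Krengel and O'Brien (1977). It requires one of the vectors to be
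conditionally increasing in sequence (CIS). The other, from Belzunce,
Lillo, Ruiz and Shaked (2001), supplies the CIS property. The usual proof
of the comparison theorem builds both vectors from common uniform variables
through conditional quantile functions, verifies that they have the right
laws, and shows recursively that they remain ordered. The two vectors have
different pasts in this construction, and CIS is used to pass from one past
to the other.

The proof given here dispenses with both results and with the construction
behind them. We go from one policy to the other through policies that use
relevation for the first few units and new units afterwards. For two
consecutive policies of this chain, all the times between failures are the
same except one. Different pasts are therefore never compared, and the only
inequality needed is the univariate one that defines NBU [NWU].

Exchanging one variable at a time is the replacement method of Lindeberg
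(1922). The closest use of it that we know is in Doerr (2018, Section 8.3),
where a sum of dependent discrete variables is stochastically bounded by a
sum of independent ones. We claim no novelty for the method. Our point is
that, applied to the times between failures, it proves the theorem of BMMR
in a few lines from the definitions. On the way it orders those times
themselves, and it also proves the version for two sequences of
distributions, Theorem 3.4 of BMMR. Their results on the dynamic hazard
rate order are separate statements under stronger hypotheses, which they
verify directly, and we do not treat them.

Section \ref{Sec2} fixes the definitions and Section \ref{Sec3} contains the
proof. Section \ref{Sec4} specializes the result to two standard models,
and Section \ref{Sec5} concludes. Throughout, ``increasing'' is meant in
the weak sense and, for several variables, coordinatewise. All functions
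are Borel measurable, and the alternatives in square brackets are to be
read together.

\section{Preliminaries on the two policies, the stochastic order and
ageing}\label{Sec2}

A \emph{lifetime} is a random variable $X$ with $0<X<\infty$ a.s. Every
continuous non negative random variable is a lifetime. If $X$ has survival
function $\overline F$, and $s\ge0$ satisfies $\overline F(s)>0$, we write
$X^{(s)}$ for the residual life at age $s$, that is, for a random variable
with
\[
P(X^{(s)}>x)=\frac{\overline F(s+x)}{\overline F(s)},\qquad x\ge0.
\]
In particular $X^{(0)}$ has the law of $X$.

Let $\{X_n;n\ge1\}$ be independent lifetimes with survival functions
$\overline F_n$. Under \emph{replacement by new units} the failure times are
\[
T'_n=X_1+\cdots+X_n,\qquad n\ge1.
\]
Under \emph{relevation} they form the Markov chain with $T_0=0$ and
\[
P(T_k>t\mid T_{k-1}=s)=\frac{\overline F_k(t)}{\overline F_k(s)},
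\qquad t\ge s.
\]
These are the transition probabilities of the elementary pure birth process
of Pfeifer (1982), as used in BMMR. The policy is defined only when a
working unit of the required age can exist, that is, when
$\overline F_k(T_{k-1})>0$ a.s.\ for all $k$. This is understood whenever
we speak of relevation, and it is automatic if no $\overline F_k$ vanishes.
In terms of the times between failures, $D_k=T_k-T_{k-1}$, the definition
says that
\begin{equation}\label{rel}
\text{given }D_1,\ldots,D_{k-1}\text{ with sum }s,\quad
D_k\text{ has the law of }X_k^{(s)}.
\end{equation}
The numbers of failures up to time $t$ are
$N(t)=\#\{n\ge1:T_n\le t\}$ and $N'(t)=\#\{n\ge1:T'_n\le t\}$. They are
allowed to be infinite.

For random variables, $U\lst V$ means that $P(U>a)\le P(V>a)$ for all real
$a$. If $U$ and $V$ take values in $[0,\infty)$, this implies
\begin{equation}\label{uni}
E[g(U)]\le E[g(V)]\quad\text{for all increasing }g:[0,\infty)\to[0,\infty).
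\end{equation}
Indeed, left limits give $P(U\ge a)\le P(V\ge a)$, and each set $\{g>u\}$
is empty or a half-line. Hence $P(g(U)>u)\le P(g(V)>u)$, and we integrate
over $u>0$.

For random vectors, $\mathbf U\lst\mathbf V$ means that
$E[\phi(\mathbf U)]\le E[\phi(\mathbf V)]$ for every increasing $\phi$ for
which both sides exist. For non negative vectors it suffices, on
subtracting $\phi(\mathbf 0)$, to consider increasing
$\phi:[0,\infty)^n\to[0,\infty)$. All expectations are then defined in
$[0,\infty]$.

Finally, a lifetime $X$ is NBU [NWU] if
\begin{equation}\label{nbu}
X^{(s)}\lst[\gst]\;X\quad\text{for all }s\ge0\text{ with }\overline F(s)>0.
\end{equation}

\section{Comparison of relevation and replacement by new units}\label{Sec3}

Condition \eqref{nbu} compares one used unit with one new unit, and the
question is how to repeat this comparison along the whole sequence. Putting
a new unit in the middle of a run of relevations changes the ages of all
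the later units. Putting it in the place of the \emph{last} relevation has
no such effect, because the later units are new anyway. So we remove the
relevations starting from the last.

In the next theorem, \eqref{times} and \eqref{counts} are the conclusions
of Theorem 3.2 of BMMR.

\begin{The}\label{main}
Let both policies be based on the independent lifetimes $\{X_n;n\ge1\}$.
If every $X_n$ is NBU \textup{[}NWU\textup{]}, then, for all $n\ge1$ and
$t\ge0$,
\begin{align}
(D_1,\ldots,D_n)&\lst[\gst]\;(X_1,\ldots,X_n),\label{gaps}\\
(T_1,\ldots,T_n)&\lst[\gst]\;(T'_1,\ldots,T'_n),\label{times}\\
N(t)&\gst[\lst]\;N'(t).\label{counts}
\end{align}
\end{The}

\begin{proof}
The claims concern only laws, so we take the sequence $\{X_k\}$ independent
of the sequence $\{D_k\}$. Fix $n$ and an increasing
$\phi:[0,\infty)^n\to[0,\infty)$, and put
\[
\mathbf Z_k=(D_1,\ldots,D_k,X_{k+1},\ldots,X_n),\qquad k=0,\ldots,n.
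\]
For $1\le k\le n$, the vectors $\mathbf Z_k$ and $\mathbf Z_{k-1}$ differ
only in coordinate $k$, which is $D_k$ in the first and $X_k$ in the
second. Condition on their common coordinates
$\mathbf W=(D_1,\ldots,D_{k-1},X_{k+1},\ldots,X_n)$. This fixes
$s=T_{k-1}$ and turns $\phi$ into an increasing function $g$ of coordinate
$k$ alone. The variable $X_k$ is independent of $\mathbf W$, so it keeps
its law. The variable $D_k$ has the conditional law of $X_k^{(s)}$, by
\eqref{rel} and because $(X_{k+1},\ldots,X_n)$ is independent of
$(D_1,\ldots,D_k)$. By \eqref{nbu} and \eqref{uni}, almost surely,
\begin{equation}\label{swap}
E[\phi(\mathbf Z_k)\mid\mathbf W]=E[g(X_k^{(s)})]
\le[\ge]\;E[g(X_k)]=E[\phi(\mathbf Z_{k-1})\mid\mathbf W].
\end{equation}
Taking expectations for $k=n,\ldots,1$ gives
$E[\phi(\mathbf Z_n)]\le[\ge]\,E[\phi(\mathbf Z_0)]$, which is
\eqref{gaps}.

An increasing function of the partial sums of a vector is an increasing
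function of the vector, so \eqref{times} follows. In particular
\[
P(N(t)\ge n)=P(T_n\le t)\ge[\le]\;P(T'_n\le t)=P(N'(t)\ge n)
\]
for all $n\ge1$, which is \eqref{counts}.
\end{proof}

The argument does not need the used unit and the new unit to have the same
underlying distribution. It therefore gives Theorem 3.4 of BMMR as well.

\begin{The}\label{two}
Let replacement by new units be based on independent lifetimes
$\{X_n;n\ge1\}$, and relevation on independent lifetimes $\{Y_n;n\ge1\}$.
Suppose that
\begin{itemize}
\item[a)] $Y_1\lst[\gst]\;X_1$, and
\item[b)] $Y_k^{(s)}\lst[\gst]\;X_k$ for all $k\ge2$ and all $s>0$ with
$P(Y_k>s)>0$.
\end{itemize}
Then \eqref{gaps}, \eqref{times} and \eqref{counts} hold for all $n\ge1$
and $t\ge0$.
\end{The}

\begin{proof}
Repeat the preceding proof with $Y_k^{(s)}$ in place of $X_k^{(s)}$. For
$k=1$ we have $s=0$, and the inequality in \eqref{swap} comes from a). For
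$k\ge2$ we have $s\ge T_1>0$ a.s., and it comes from b).
\end{proof}

\begin{Rem}
The ageing hypothesis enters \eqref{swap} only through the functions $g$.
Suppose that we know $E[g(X_k^{(s)})]\le E[g(X_k)]$, for all $k$ and all
admissible $s$, only for increasing \emph{convex} $g$. This is the NBUC
property of Cao and Wang (1991). If $\psi$ is increasing and convex, so are
its composition with the partial sums and each resulting $g$. The same
proof then gives
$E[\psi(T_1,\ldots,T_n)]\le E[\psi(T'_1,\ldots,T'_n)]$. Thus the argument
also works when used and new units are not stochastically ordered, a case
in which the comparison theorem used in BMMR does not apply. For
comparisons of minimal and complete repair under another weak ageing
condition, see Zhang and Li (2010).
\end{Rem}

\section{Applications}\label{Sec4}

We record what Theorem \ref{main} says in the two models considered in
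BMMR.

\subsection{Minimal repair}

Let all the lifetimes have the same survival function $\overline F$. Then
$N$ counts failures under minimal repair and $N'$ is a renewal process. If
the common distribution is NBU [NWU], then \eqref{times} and \eqref{counts}
recover the classical comparison of these processes, stated as Theorem
4.1\,a) in BMMR. Inequality \eqref{gaps} also covers quantities that are
not monotone in the failure times. For instance, the shortest of the first
$n$ working periods satisfies
\[
P\bigl(\min(D_1,\ldots,D_n)>x\bigr)\le[\ge]\;\overline F(x)^n,\qquad x\ge0.
\]

\subsection{Generalized Yule processes}

Let $X_n$ have hazard rate $(n+1)r(t)$, where $R(t)=\int_0^t r(u)\,du$ is
finite for all $t$ and tends to infinity. Then
$\overline F_n(t)=\exp\{-(n+1)R(t)\}$, so every $X_n$ is NBU [NWU] exactly
when
\[
R(s+x)\ge[\le]\;R(s)+R(x)\quad\text{for all }s,x\ge0.
\]
Under this condition, which holds in particular if $r$ is increasing
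[decreasing], we obtain \eqref{gaps}, \eqref{times} and \eqref{counts}.

\section{Conclusions}\label{Sec5}

For independent lifetimes that are all NBU or all NWU, the multivariate
stochastic comparison of relevation with replacement by new units amounts
to $n$ uses of the inequality that defines the ageing class. It is enough
to work with the times between failures and to remove the relevations from
the last to the first. Neither the continuity of the lifetimes nor the
positive dependence of the failure times plays any part.

\begin{thebibliography}{99}

\bibitem{Ba} Baxter, L.A. (1982). Reliability applications of the
relevation transform. \emph{Naval Research Logistics Quarterly},
\textbf{29}, 323--330.

\bibitem{BLRS} Belzunce, F., Lillo, R.E., Ruiz, J.M. and Shaked, M. (2001).
Stochastic comparisons of nonhomogeneous processes. \emph{Probability in
the Engineering and Informational Sciences}, \textbf{15}, 199--224.

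\bibitem{BMMR} Belzunce, F., Mart\'inez-Riquelme, C., Mercader, J.A. and
Ruiz, J.M. (2026). Comparisons of policies based on relevation and
replacement by a new one unit in reliability. arXiv:2601.17518.

\bibitem{BLS} Block, H.W., Langberg, N.A. and Savits, T.H. (1990).
Comparisons for maintenance policies involving complete and minimal repair.
In \emph{Topics in Statistical Dependence}, IMS Lecture Notes--Monograph
Series, \textbf{16}.

\bibitem{CW} Cao, J. and Wang, Y. (1991). The NBUC and NWUC classes of life
distributions. \emph{Journal of Applied Probability}, \textbf{28},
473--479.

\bibitem{Do} Doerr, B. (2018). Probabilistic tools for the analysis of
randomized optimization heuristics. arXiv:1801.06733.

\bibitem{KKO} Kamae, T., Krengel, U. and O'Brien, G.L. (1977). Stochastic
inequalities on partially ordered spaces. \emph{Annals of Probability},
\textbf{5}, 899--912.

\bibitem{Ki} Kijima, M. (1989). Some results for repairable systems with
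general repair. \emph{Journal of Applied Probability}, \textbf{26},
89--102.

\bibitem{Kr} Krakowski, M. (1973). The relevation transform and a
generalization of the gamma distribution function. \emph{Revue
Fran\c{c}aise d'Automatique, Informatique et Recherche Op\'erationnelle},
\textbf{7}, 107--120.

\bibitem{LS} Last, G. and Szekli, R. (1998). Stochastic comparison of
repairable systems by coupling. \emph{Journal of Applied Probability},
\textbf{35}, 348--370.

\bibitem{Li} Lindeberg, J.W. (1922). Eine neue Herleitung des
Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische
Zeitschrift}, \textbf{15}, 211--225.

\bibitem{Pf} Pfeifer, D. (1982). The structure of elementary pure birth
processes. \emph{Journal of Applied Probability}, \textbf{19}, 664--667.

\bibitem{SS} Shaked, M. and Shanthikumar, J.G. (2007). \emph{Stochastic
Orders}. Springer, New York.

\bibitem{SSz} Shaked, M. and Szekli, R. (1995). Comparison of replacement
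policies via point processes. \emph{Advances in Applied Probability},
\textbf{27}, 1079--1103.

\bibitem{Ve} Veinott, A.F. (1965). Optimal policy in a dynamic, single
product, nonstationary inventory model with several demand classes.
\emph{Operations Research}, \textbf{13}, 761--778.

\bibitem{ZL} Zhang, S. and Li, X. (2010). Some new results on the moment
generating function order and related life distributions. \emph{Journal of
Applied Probability}, \textbf{47}, 923--933.

\end{thebibliography}

\end{document}
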